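# Sharp Component Rates for Product Mixtures in Wide Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $L$ product distributions can represent dependence between the weights of a Bayesian neural network. For shallow networks of width $N$ and fixed data, it is known that mean learning takes $\log L=\Theta(\sqrt N)$ and posterior approximation takes $\log L=\Theta(N)$, whenever the corresponding gaps are positive. We determine the exact limiting KL error at both scales, for every Lipschitz activation and every smooth convex likelihood energy of at most quadratic growth. Each limit is the value of a width-free convex problem and gives the leading coefficient of the minimum log component count at every tolerance within the gap. The first curve always reaches its plateau at a finite multiple of $\sqrt N$. The second reaches zero at a finite multiple of $N$ exactly when the likelihood is a mixture of Gaussian likelihoods with a common variance. This holds for Gaussian regression and probit classification and fails for logistic classification. In regression, the critical rate is the least information about one neuron that permits an unbiased estimate of its output with error covariance at most the observation noise.

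## 1 Introduction

Mean-field approximations to wide Bayesian networks can ignore the data (Coker et al., 2022). Mixing several product distributions is a classical way to restore dependence (Jaakkola & Jordan, 1998). We ask how much accuracy a given number of components buys.

The closest work is Anonymous (2026), whose model we adopt. Its Theorem 2 shows that mixtures of products over individual weights need $\log L=\Theta(\sqrt N)$ to approach a strictly better variational value of products over whole neurons. Its Theorem 3 shows that either kind of mixture needs $\log L=\Theta(N)$ to cross the remaining gap to the posterior. These are order bounds, and the constructions use finer partitions as the tolerance shrinks. That paper finds a leading coefficient for one two-observation example at the square-root scale (its Corollary 6), and none at the linear scale. It does not decide whether the coefficients remain bounded in general as the tolerance tends to zero.

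Its example shows what is missing. A bias-free ReLU network observes $(1,1)$ and $(-1,-1)$ with noise variance $1/2$. With $e^{o(N)}$ components, the posterior KL stays at least $1-\log2$ in the limit. Our results imply that $2^N$ whole-neuron components already make it tend to zero. With noise variance $\sigma^2\to0$, the critical value of $N^{-1}\log L$ is $\log(1/\sigma)+O(1)$ for whole-neuron components and $2\log(1/\sigma)+O(1)$ for fully factorized components. The order $\Theta(N)$ shows neither the finite threshold nor this separation.

We give matching upper and lower limits for the optimal objective when $\log L\sim\tau\sqrt N$ (Theorem 1) and when $\log L\sim RN$ (Theorem 3). For regression we reduce the second limit to a spectral formula and identify its first zero (Theorem 4). We then characterize all likelihoods for which a zero exists (Theorem 6).

The constructions use soft covering (Wyner, 1975; Han & Verdú, 1993; Hayashi, 2006; Hou & Kramer, 2013). At the square-root scale we optimize the sparse construction of Anonymous (2026), which draws on Bloch (2016). At the linear scale we tilt the law of the component labels, so that their posterior imitates the posterior of the weights. The channel operator that appears also controls the permutation mixtures of Han & Niles-Weed (2024). Decompositions of mean-field Gibbs measures by Eldan & Gross (2018) and Austin (2019) allow a small error per coordinate, whereas our tolerance is in total KL. Jalowy et al. (2024) obtain vanishing total KL by mixing products when the interaction enlarges fluctuations. Conditioning here contracts them.

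## 2 Networks, mixtures and neuron statistics

A neuron has weights $\theta=(a,b)\in\mathbb R\times\mathbb R^d$, with standard Gaussian prior $U$. The network prior is $U_N=U^{\otimes N}$. For a Lipschitz activation $\varphi$ and fixed inputs $H=(h_1,\dots,h_s)$, put

$$z_h(\theta)=a\varphi(b^Th),\qquad z=(z_{h_1},\dots,z_{h_s}),\qquad K=\mathbb E_Uzz^T,\qquad \Gamma\sim\mathcal N(0,K).$$

Let $\mathcal H$ be the space of centered functions in $L^2(U)$. For $f\in\mathcal H$, write $X_N(f)=N^{-1/2}\sum_if(\theta_i)$. This notation and inner products extend coordinatewise to vectors. The observed network outputs are $X_N(z)$.

The negative log likelihood $V:\mathbb R^s\to[0,\infty)$ is convex and $C^1$, with at most quadratic growth. Its gradient therefore grows at most linearly, so

$$|V(x)-V(x')|\le c(1+|x|+|x'|)\,|x-x'|.\tag{1}$$

Writing $D$ for KL divergence, the posterior and the variational objective are

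$$P_N=Z_N^{-1}e^{-V(X_N(z))}U_N,\qquad G_N(Q)=D(Q\|U_N)+\mathbb E_QV(X_N(z))=D(Q\|P_N)-\log Z_N.$$

By the central limit theorem, $Z_N\to Z=\mathbb Ee^{-V(\Gamma)}$.

We consider mixtures of at most $L$ laws $\bigotimes_{i=1}^Nq_i$ with *admissible* factors $q_i$. In the *scalar-factorized* family $\mathcal Q^S_{N,L}$, a factor is admissible if its $d+1$ coordinates are independent. In the *whole-neuron* family $\mathcal Q^B_{N,L}$, every factor is admissible. A statement without a superscript holds for each family, with its own notion of admissibility.

Perturbing each neuron's density by $g/\sqrt N$ leads to the functional

$$\Phi(g)=\tfrac12\|g\|^2+\mathbb EV(\Gamma+\langle g,z\rangle),\qquad g\in\mathcal H.$$

It is continuous and strongly convex. Its minimizer $g_*$ lies in the span of the coordinates of $z$. The limiting single-product optima found by Anonymous (2026) are $J_S=\min_{m\in\mathbb R}\Phi(ma)$ and $J_B=\Phi(g_*)$. The remaining posterior gap is $\Delta_0=J_B+\log Z$.

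## 3 Two exact component curves

### 3.1 Learning the mean

Call $r$ a *product density* if it is a bounded probability density with respect to $U$ that factorizes over the $d+1$ coordinates. Put $D(r)=\mathbb E_Ur\log r$, and define

$$\Omega_0(g)=\inf\Big\{\sum_kt_kD(r_k):\ g=\sum_kt_k(r_k-1),\ t_k\ge0,\ r_k\text{ product densities}\Big\},$$

where the sums are finite and $\inf\emptyset=\infty$. Let $\Omega$ be the lower semicontinuous envelope of $\Omega_0$ on $\mathcal H$. It is an infinitesimal analogue of Wyner's common information. Since $\Omega_0$ is nonnegative, convex and positively homogeneous, the Fenchel–Moreau theorem gives

$$\Omega(g)=\sup\{\langle f,g\rangle:\ f\in\mathcal H,\ \langle f,r\rangle\le D(r)\text{ for every product density }r\}.\tag{2}$$

**Theorem 1 (The mean-learning curve).** *If $\log L_N/\sqrt N\to\tau\in(0,\infty)$, then*

$$\inf_{Q\in\mathcal Q^S_{N,L_N}}G_N(Q)\longrightarrow J(\tau):=\min_{\Omega(g)\le\tau}\Phi(g).$$

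*The number $\tau_*=\Omega(g_*)$ is finite. The function $J$ is continuous and convex on $[0,\infty)$, decreases strictly on $[0,\tau_*]$ from $J(0)=J_S$, and equals $J_B$ on $[\tau_*,\infty)$. For $0<\epsilon<J_S-J_B$, the least $L$ admitting $G_N(Q)\le J_B+\epsilon$ satisfies*

$$\log L_{\min}=(\tau_\epsilon+o(1))\sqrt N,\qquad J(\tau_\epsilon)=J_B+\epsilon.$$

Thus one finite coefficient serves every tolerance. The earlier general attainment result required $\log L/\sqrt N\to\infty$.

For antisymmetric data, the problem is finite-dimensional. Here $H$ also denotes the matrix with rows $h_l^T$.

**Corollary 2 (ReLU with antisymmetric data).** *Let $\varphi$ be ReLU. Suppose the inputs come in pairs $\pm h$, and $V$ is invariant under $(\iota x)_h=-x_{-h}$. For a symmetric matrix $M$ indexed by $0,\dots,d$, put $w(M)=(M_{01},\dots,M_{0d})$. Then*

$$J(\tau)=\min_{M\succeq0,\ \operatorname{tr}M\le2\tau}\Big\{\tfrac12\sum_{i<j}M_{ij}^2+\mathbb EV\big(\Gamma+\tfrac12Hw(M)\big)\Big\}.$$

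*Moreover $\tau_*=\|w_*\|_1$, where $w_*$ minimizes $\frac12|w|^2+\mathbb EV(\Gamma+\frac12Hw)$.*

In the two-observation example, $d=1$ and this recovers the known curve $2+(1-\min(\tau,1))^2$.

### 3.2 Approximating the posterior

At the linear scale we track all neuron statistics together. Let $\mathcal B_n$ be the partition of $\mathbb R^{d+1}$ into rectangles with breakpoints $2^{-n}\mathbb Z\cap[-n,n]$ on each axis. Let $\mathcal H_n\subset\mathcal H$ consist of the functions constant on its cells, and let $\Pi_n$ be the projection onto $\mathcal H_n$. Fix an orthonormal basis $(e_k)$ of $\mathcal H$ whose first $|\mathcal B_n|-1$ elements span $\mathcal H_n$ for each $n$.

Under the prior, $X_N=(X_N(e_k))_k$ converges in law to $\gamma=\mathcal N(0,1)^{\otimes\mathbb N}$ on $\mathbb R^{\mathbb N}$. The series $X(f)=\sum_k\langle f,e_k\rangle X_k$ converges $\gamma$-almost surely. By the joint central limit theorem for $(X_N,X_N(z))$, the posterior law of $X_N$ converges to

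$$P_\infty=Z^{-1}e^{-V(X(z))}\gamma.$$

A *channel* is a standard Borel label $W$, jointly distributed with one neuron $\theta\sim U$, whose conditional laws $q_W=\mathcal L(\theta\mid W)$ are admissible. Write $C[f]=\langle f,Cf\rangle$. The *residual covariance* $C_W$ is the operator on $\mathcal H$ given by

$$C_W[f]=\mathbb E\operatorname{Var}(f(\theta)\mid W).$$

Define

$$\mathcal C(R)=\{C:\ C_W\preceq C\preceq\mathrm{Id}\text{ for a channel with }I(W;\theta)\le R\}.$$

We identify operators with their matrices in the basis $(e_k)$ and use entrywise convergence. Let $\mathcal M(R)$ be the set of mixtures $\int\mathcal N(m,C)\,\mu(dm,dC)$, where $\mu$ is a probability law on $\mathbb R^{\mathbb N}\times\mathcal C(R)$.

**Theorem 3 (The posterior curve).** *For either family, if $\log L_N/N\to R\in(0,\infty)$, then*

$$\inf_{Q\in\mathcal Q_{N,L_N}}D(Q\|P_N)\longrightarrow\Delta(R):=\min_{\nu\in\mathcal M(R)}D(\nu\|P_\infty).$$

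*The minimizer $\nu_R$ is unique, and $X_N\Rightarrow\nu_R$ under every sequence within $o(1)$ of the infimum. The function $\Delta$ is continuous on $[0,\infty)$, has $\Delta(0)=\Delta_0$, decreases strictly while positive, and tends to zero. For $0<\epsilon<\Delta_0$, the least $L$ admitting $D(Q\|P_N)\le\epsilon$ satisfies*

$$\log L_{\min}=(R_\epsilon+o(1))N,\qquad\Delta(R_\epsilon)=\epsilon.$$

**How a component becomes a channel.** Fix a typical component and let $W$ be a uniformly chosen neuron index. Bounded prior KL forces the average of the component's factors toward $U$. The component count bounds their average divergence from $U$ by $R+o(1)$. The central limit theorem then gives Gaussian fluctuations with covariance $C_W$ (Appendix A). At $R=0$ this is the Gaussian-convolution closure of Anonymous (2026, Lemma 5).

**How a channel becomes a mixture.** Draw independent label–neuron pairs, and reweight them by a Gaussian likelihood of a normalized sum of label statistics. The weights remain conditionally independent given the labels. Given the weights, the label sum equals a neuron statistic plus asymptotically Gaussian noise. The reweighting therefore acts on the weights as a Gaussian likelihood. Soft covering reduces the resulting mixture to $e^{RN}$ components (Appendix B).

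Convexity of $V$ enters Theorem 3 only through (1) and the value of $\Delta(0)$. With $\Delta_0$ replaced by $\Delta(0)$, the theorem holds for every $V\ge0$ satisfying (1), including Student-t energies.

## 4 The rate for vanishing posterior error

Put $R_*=\inf\{R:\Delta(R)=0\}\in[0,\infty]$. By Theorem 3, the optimal posterior KL tends to zero at a finite rate $R>0$ exactly when $R\ge R_*$.

In Gaussian regression, $V(x)=\frac12(x-y)^T\Sigma^{-1}(x-y)$ with $\Sigma\succ0$. Then $P_\infty=\mathcal N(g_*,C_*)$, where

$$C_*[f]=\|f\|^2-\langle f,z\rangle^T(K+\Sigma)^{-1}\langle f,z\rangle.\tag{3}$$

The operator $T_W=C_*^{-1/2}C_WC_*^{-1/2}$ is bounded above by $C_*^{-1}$, which differs from the identity by rank at most $s$. Its spectrum above one therefore consists of at most $s$ eigenvalues $\lambda_i(W)$, counted with multiplicity.

**Theorem 4 (Regression and unbiased descriptions).** *In Gaussian regression, for either family,*

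$$\Delta(R)=\min_{I(W;\theta)\le R}\ \frac12\sum_i\{\lambda_i(W)-1-\log\lambda_i(W)\},\tag{4}$$

$$R_*=\min\big\{I(W;\theta):\ \mathbb E[\hat z(W)\mid\theta]=z(\theta),\ \operatorname{Cov}(\hat z(W)-z(\theta))\preceq\Sigma\big\}.\tag{5}$$

*The minima range over channels and, in (5), square-integrable estimates $\hat z$. If $\sigma^2$ is the least eigenvalue of $\Sigma$, then*

$$R_*^B\le\tfrac12\log\det(I_s+\Sigma^{-1}K),\qquad R_*^B\le R_*^S\le(d+1)\log(1+1/\sigma)+c_{d,\varphi,H}.\tag{6}$$

The entire curve is independent of the labels. Formula (5) is a rate–distortion problem whose distortion level is the observation noise. Unbiased descriptions with bounded variance are familiar from gradient compression (Alistarh et al., 2017), and Derpich et al. (2008) study the weaker constraint of error uncorrelated with the source. Here unbiasedness arises from matching the joint law of all neuron statistics.

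**Proposition 5 (The families have different rates).** *Take $d=1$, ReLU, inputs $\pm1$ and $\Sigma=\sigma^2I_2$. As $\sigma\to0$,*

$$R_*^B=\log(1/\sigma)+O(1),\qquad R_*^S=2\log(1/\sigma)+O(1).$$

The value of $R_*$ depends on the family, but its finiteness does not.

**Theorem 6 (When a finite rate suffices).** *For either family, $R_*<\infty$ if and only if there are $\sigma>0$ and a positive measure $\omega$ on $\mathbb R^s$ such that*

$$e^{-V(x)}=\int e^{-|x-y|^2/(2\sigma^2)}\,\omega(dy)\qquad\text{for all }x\in\operatorname{range}K.\tag{7}$$

*Probit classification satisfies (7). Logistic classification with $K\ne0$ does not, so it has $\Delta(R)>0$ for every finite $R$.*

## 5 Conclusion

Both component scales have exact limiting curves, determined by the ways in which one neuron's prior can be decomposed. Mean learning always completes at a finite coefficient. Posterior approximation does so exactly when the likelihood contains a Gaussian noise factor. The general formulas are variational, and we give no finite-width error bounds. Growing datasets and deeper networks are outside these results.

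## Supporting material

Appendices A and B prove Theorem 3. Appendix C uses their lemmas to prove Theorem 1 and Corollary 2. Appendix D proves the results of Section 4.

We use the standard properties of KL on Polish spaces: data processing, the chain rule, joint weak lower semicontinuity, weak compactness of sublevel sets, and the entropy inequality $\mathbb E_\nu F\le D(\nu\|\mu)+\log\mathbb E_\mu e^F$. The centered Gaussian density with covariance $\Lambda$ is $\phi_\Lambda$.

## A Limit laws and the lower bound

Put

$$G(\nu)=D(\nu\|\gamma)+\mathbb E_\nu V(X(z))=D(\nu\|P_\infty)-\log Z,$$

with value $+\infty$ unless $\nu\ll\gamma$.

A centered sub-Gaussian variable $\xi$ with variance proxy $v$ has $\mathbb Ee^{\xi^2/(4v)}\le\sqrt2$. If $D(\nu\|\gamma)\le A$ and $D(Q_N\|U_N)\le A$, the entropy inequality and Hoeffding's lemma therefore give, for $f\in\mathcal H$,

$$\mathbb E_\nu X(f)^2\le4(A+1)\|f\|^2,\qquad\mathbb E_{Q_N}X_N(f)^2\le4(A+1)\|f\|_\infty^2.\tag{8}$$

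In particular, $\nu$ has a *mean* $g\in\mathcal H$, defined by $\mathbb E_\nu X(f)=\langle g,f\rangle$. The entropy inequality with $F=X(g)$ gives $D(\nu\|\gamma)\ge\|g\|^2/2$.

**Lemma 7 (Compactness).**

1. *Let $\pi_l$ be laws on admissible neuron distributions, with $\int q\,\pi_l(dq)\Rightarrow U$ and $\limsup_l\int D(q\|U)\,\pi_l(dq)\le R$. Along a subsequence, the matrices $\int\operatorname{Cov}_q(e_k,e_{k'})\,\pi_l(dq)$ converge to $C_W$ for a channel with $I(W;\theta)\le R$.*
2. *The set $\mathcal C(R)$ is compact and convex, and $\bigcap_{R'>R}\mathcal C(R')=\mathcal C(R)$.*
3. *If $R_l\to R$, $\nu_l\in\mathcal M(R_l)$ and $\nu_l\Rightarrow\nu$, then $\nu\in\mathcal M(R)$.*

*Proof.* Tightness of the barycenters and Markov's inequality make $(\pi_l)$ tight. The admissible laws form a weakly closed set. A subsequential limit $\pi$ is therefore supported on admissible laws and has barycenter $U$. Take $W=q\sim\pi$ and $\theta\mid W\sim q$. Lower semicontinuity gives $I(W;\theta)=\int D(q\|U)\,d\pi\le R$.

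Thus $q\ll U$ for $\pi$-almost every $q$. At such $q$, the bounded map $q\mapsto\operatorname{Cov}_q(e_k,e_{k'})$ is continuous, because cell boundaries are $U$-null. This proves part 1.

Apply part 1 to the laws of $q_{W_l}$ for a sequence of channels. The inequalities $C_{W_l}\preceq C_l\preceq\mathrm{Id}$ pass to entrywise limits, which gives compactness and the intersection formula. Choosing between two channels by an independent coin, and recording the coin in the label, averages both information and residual covariance. This gives convexity.

For part 3, each mean coordinate $m_k$ differs from $X_k$ by a conditionally centered Gaussian of variance at most one. The mixing laws are therefore tight. By part 2, their limit points are supported on $\mathbb R^{\mathbb N}\times\mathcal C(R)$. Weak continuity of $(m,C)\mapsto\mathcal N(m,C)$ finishes the proof. □

**Lemma 8 (Closure at a given rate).** *Let $Q_N\in\mathcal Q_{N,L_N}$, $D(Q_N\|U_N)\le A$ and $\limsup_N\log L_N/N\le R$, where $0\le R<\infty$. The laws of $X_N$ are tight, and all their limit points lie in $\mathcal M(R)$.*

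*Proof.* Tightness follows from (8). Write $Q_N=\sum_jp_jQ_j$, with $p_j>0$ and $Q_j=\bigotimes_iq_{ij}$, and let $Y$ be the component label. Since $p_jQ_j\le Q_N$,

$$D(Q_j\|U_N)\le\log(1/p_j)+\mathbb E_{Q_j}\log^+\frac{dQ_N}{dU_N}.$$

The last term has $p$-average at most $A+1$. Also $\Pr(p_Y<e^{-\sqrt N}/L_N)\le e^{-\sqrt N}$. Hence, with probability tending to one,

$$\frac1N\sum_iD(q_{iY}\|U)\le\frac{\log L_N+2\sqrt N}{N}.\tag{9}$$

Let $\bar q_Y=N^{-1}\sum_iq_{iY}$. For bounded $f\in\mathcal H$, the variable $\sqrt N\int f\,d\bar q_Y=\mathbb E[X_N(f)\mid Y]$ has bounded second moment. A countable convergence-determining class shows that $\bar q_Y\to U$ weakly in probability.

There are consequently sets of labels, of probability tending to one, such that Lemma 7(1) applies to $N^{-1}\sum_i\delta_{q_{ij_N}}$ for every selection $j_N$ from these sets. It follows that the distance from $C_Y=\operatorname{Cov}(X_N\mid Y)$ to $\mathcal C(R)$, in a product metric, tends to zero in probability. The means $m_Y=\mathbb E[X_N\mid Y]$ are tight by (8). Every subsequence thus has a further subsequence on which $(m_Y,C_Y)$ converges in law to some $\mu$ supported on $\mathbb R^{\mathbb N}\times\mathcal C(R)$.

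Given $Y$, the neurons are independent, and each $e_k$ is bounded. For a finitely supported vector $t$, Taylor expansion gives

$$\mathbb E[e^{\mathrm it\cdot X_N}\mid Y]=\exp\big(\mathrm it\cdot m_Y-\tfrac12t^TC_Yt\big)+O_t(N^{-1/2}),$$

uniformly in the component. Averaging identifies the limit as $\int\mathcal N(m,C)\,d\mu$. □

**The lower bound.** The set $\mathcal M(R)$ is convex and weakly closed. It contains $\gamma$, and $G(\gamma)<\infty$. Compactness of KL sublevel sets and strict convexity give a unique minimizer $\nu_R$.

Since $V\ge0$, a bounded objective implies bounded prior KL. Along any subsequence with bounded objective and $X_N\Rightarrow\nu$, data processing, joint lower semicontinuity and Lemma 8 give

$$\liminf_ND(Q_N\|P_N)\ge D(\nu\|P_\infty)\ge\Delta(R).\tag{10}$$

If $D(Q_N\|P_N)\to\Delta(R)$, then (10) forces every limit point to be $\nu_R$.

**Rate zero.** We have $\mathcal C(0)=\{\mathrm{Id}\}$, so each $\nu\in\mathcal M(0)$ is $\gamma$ with an independent random shift. Suppose $G(\nu)<\infty$, and let $g$ be its mean. Jensen's inequality gives

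$$\mathbb E_\nu V(X(\Pi_nz))\ge\mathbb E_\gamma V\big(X(\Pi_nz)+\langle g,\Pi_nz\rangle\big).$$

Let $n\to\infty$ using (1) and (8), and add $D(\nu\|\gamma)\ge\|g\|^2/2$. This yields

$$G(\nu)\ge\Phi(g),\tag{11}$$

with equality for $\nu=\mathcal N(g,\mathrm{Id})$. Hence $\Delta(0)=\Delta_0$.

## B Attaining the posterior curve

### B.1 Soft covering

The following is the standard random-codebook argument (Hayashi, 2006; Hou & Kramer, 2013), with the moment taken relative to the prior.

**Lemma 9 (Covering).** *Suppose that, given a label $Y$, the weights $\Theta$ have an admissible product law with bounded density $\rho_Y$ relative to $U_N$. Let their marginal $\bar Q$ have finite objective. For every $L\ge1$ and $0<u\le1$, some $Q\in\mathcal Q_{N,L}$ satisfies*

$$G_N(Q)\le G_N(\bar Q)+\frac2u\big\{L^{-u}\,\mathbb E\rho_Y(\Theta)^u\big\}^{1/2}.$$

*Proof.* Draw independent copies $Y_1,\dots,Y_L$, and let $Q$ have density $L^{-1}\sum_j\rho_{Y_j}$. Its average density is $\bar\rho=d\bar Q/dU_N$, so its average energy is that of $\bar Q$. By symmetry we may generate $\Theta$ from $Y_1$. Jensen's inequality over the other labels gives

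$$\mathbb ED(Q\|U_N)\le D(\bar Q\|U_N)+\mathbb E\log\Big(1+\frac{\rho_Y(\Theta)}{L\bar\rho(\Theta)}\Big).$$

Now use $\log(1+x)\le(2/u)x^{u/2}$, Cauchy–Schwarz, and $\mathbb E\bar\rho(\Theta)^{-u}=\int_{\bar\rho>0}\bar\rho^{1-u}dU_N\le1$. Some realization is no worse than the average. □

### B.2 Reduction to finitely many Gaussians

Fix $n$ and put $k=|\mathcal B_n|-1$. Write $C^{(n)}$ for the leading $k\times k$ block of $C$. We identify a law on $\mathbb R^k$ with its extension to $\mathbb R^{\mathbb N}$ by independent standard Gaussians.

A *cell channel* is a channel whose densities $dq_W/dU$ are constant on the cells of $\mathcal B_n$. It has $C_W=C_W^{(n)}\oplus\mathrm{Id}$. Any channel yields a cell channel through

$$q_W\longmapsto\sum_{B\in\mathcal B_n}q_W(B)\,U(\cdot\mid B).\tag{12}$$

This operation preserves admissibility, because $\mathcal B_n$ is a product partition. It also preserves the barycenter and $C_W^{(n)}$, and it does not increase information.

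Call $\mathcal N(m,C)$ on $\mathbb R^k$ *strictly feasible* if $C_W^{(n)}\prec C\prec I_k$ for a cell channel with $I(W;\theta)<R$.

**Lemma 10 (Finite approximation).** *Let $R>0$, $\epsilon>0$ and $\nu\in\mathcal M(R)$ with $G(\nu)<\infty$. For some $n$, there is a finite mixture $\nu'$ of strictly feasible Gaussians with $G(\nu')\le G(\nu)+\epsilon$.*

*Proof.* Let $\nu^{(n)}$ be the marginal of $\nu$ on the first $k$ coordinates, extended as above. Its KL to $\gamma$ is at most that of $\nu$. The two laws agree on $X(\Pi_nz)$, so (1) and (8) give

$$G(\nu^{(n)})\le G(\nu)+O(\|z-\Pi_nz\|).\tag{13}$$

Fix $n$ large. On $\mathbb R^k$, the objective is KL to the standard Gaussian plus the expectation of

$$\tilde V(x)=\mathbb E_\gamma[V(X(z))\mid X_{1:k}=x].$$

This function is nonnegative and satisfies an inequality of the form (1).

Next apply $x\mapsto\sqrt{1-\delta}\,x+\sqrt\delta\,\xi$, with an independent standard Gaussian $\xi$. This does not increase the KL term and changes the energy by $O(\sqrt\delta)$. Fix $\delta$ small, and let $p$ be the resulting Lebesgue density.

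Let $\mu$ be the mixing law of $(m_{1:k},C)$ on $\mathbb R^k\times\mathcal C(R)$. By (8), $m_{1:k}$ has finite second moment. Choose finitely supported $\mu_l\Rightarrow\mu$ on this space, with convergence of that moment, and choose $\eta_l\downarrow0$ with $\eta_l<\delta/2$. Let $p_l$ be the density of

$$\int\mathcal N\big(\sqrt{1-\delta}\,m,\ (1-\delta)C^{(n)}+(\delta-\eta_l)I_k\big)\,d\mu_l.\tag{14}$$

The $p_l$ are uniformly bounded and converge pointwise to $p$. Their second moments converge to that of $p$. The integrand $p_l\log(p_l/\phi_{I_k})+p_l\tilde V$ lies between $-\phi_{I_k}$ and $c(1+|x|^2)p_l$. Generalized dominated convergence therefore gives convergence of the objectives.

It remains to check feasibility. Each covariance in (14) is at most $(1-\eta_l)I_k$. Choose $W$ with $C_W\preceq C$ and information at most $R$. Let $W'$ reveal $W$ with probability $1-\delta$, the cell of $\theta$ with probability $2\eta_l$, and nothing otherwise. The choice is independent and is recorded in $W'$. Then

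$$C_{W'}^{(n)}=(1-\delta)C_W^{(n)}+(\delta-2\eta_l)I_k,\qquad I(W';\theta)\le(1-\delta)R+2\eta_l\log|\mathcal B_n|.$$

This matrix lies strictly below the covariance in (14), and the information is below $R$ for large $l$. Apply (12) to $W'$. □

### B.3 Tilting the labels

**Lemma 11 (Realization).** *Let $\nu'$ be a finite mixture of strictly feasible Gaussians. If $\liminf_N\log L_N/N\ge R$, there are $Q_N\in\mathcal Q_{N,L_N}$ with $\limsup_NG_N(Q_N)\le G(\nu')$.*

*Proof.* First consider one component $\mathcal N(m,C)$ and its cell channel. Put $e=(e_1,\dots,e_k)^T$ and

$$T=I_k-C_W^{(n)}=\operatorname{Cov}(\mathbb E[e\mid W])\succ0,\qquad\hat e(W)=T^{-1}\mathbb E[e\mid W].$$

For a cell channel, the law of $W$ given $\theta$ depends only on the cell. Thus $\mathbb E[\mathbb E[e\mid W]\mid\theta]$ has coordinates in $\mathcal H_n$. Taking inner products with $e$ shows that it equals $Te$. The bounded estimate $\hat e$ therefore satisfies

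$$\mathbb E[\hat e\mid\theta]=e,\qquad\Lambda^0:=\operatorname{Cov}(\hat e-e)=T^{-1}-I_k.$$

Completing the square shows that the density of $\mathcal N(m,C)$ relative to $\mathcal N(0,I_k)$ is proportional to $\phi_\Lambda(x-y)$, where

$$\Lambda=(I_k-C)^{-1}-I_k,\qquad y=(I_k-C)^{-1}m.$$

Since $0\prec I_k-C\prec T$, we have $\Lambda\succ\Lambda^0$.

Index these objects by the component $j$. Then $d\nu'/d\gamma=p(X_{1:k})$, where $p(x)=\sum_j\beta_j\phi_{\Lambda_j}(x-y_j)$ with $\beta_j>0$. For each $j$, take $N$ independent pairs $(W_i,\theta_i)$ from channel $j$, and multiply their joint law by

$$\beta_j\,\phi_{\Lambda_j-\Lambda_j^0}(\hat X_N-y_j),\qquad\hat X_N=N^{-1/2}\sum_i\hat e_j(W_i).\tag{15}$$

Sum over $j$ and normalize. The multiplier depends only on $Y=(j,W_{1:N})$. The conditional law of the weights given $Y$ is therefore still $\bigotimes_iq_{W_i}$. Let $\bar Q_N$ be their marginal.

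Before normalization, its density relative to $U_N$ is the sum over $j$ of the conditional expectations of (15) given $\theta_{1:N}$, under the untilted laws. Under that conditioning, $\hat X_N-X_N(e)$ is a normalized sum of independent, centered, bounded vectors. Their average covariance tends almost surely to $\Lambda_j^0$, by the law of large numbers. The conditional characteristic function thus converges to that of $\mathcal N(0,\Lambda_j^0)$. Fourier inversion gives, almost surely under the prior,

$$\mathbb E\big[\phi_{\Lambda_j-\Lambda_j^0}(\hat X_N-y_j)\mid\theta_{1:N}\big]-\phi_{\Lambda_j}(X_N(e)-y_j)\longrightarrow0.$$

The normalizer consequently tends to $\mathbb E_\gamma p=1$. The densities $d\bar Q_N/dU_N$ are uniformly bounded and differ from $p(X_N(e))$ by a quantity tending to zero. Under the prior, $(X_N(e),X_N(z))$ obeys the central limit theorem and has bounded fourth moments. Hence

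$$G_N(\bar Q_N)\longrightarrow\mathbb E_\gamma\big[p\log p+pV(X(z))\big]=G(\nu').$$

Finally, put $r_W=dq_W/dU$. This density is at most $1/\min_{B\in\mathcal B_n}U(B)$. Since (15) is bounded,

$$\mathbb E\rho_Y(\Theta)^u\le c\sum_j\{\mathbb E_jr_W(\theta)^u\}^N,$$

where $\mathbb E_j$ refers to channel $j$. As $u\downarrow0$, monotone convergence gives

$$u^{-1}\log\mathbb E_jr_W^u\le u^{-1}\mathbb E_j(r_W^u-1)\ \downarrow\ I_j(W;\theta)<R.$$

For a small fixed $u$, the error in Lemma 9 tends to zero. □

Lemmas 10 and 11, applied to $\nu_R$, match (10). This proves the limit in Theorem 3 and the convergence of near-minimizers.

### B.4 Continuity and strict decrease

The function $\Delta$ is nonincreasing. It is right-continuous by Lemma 7(3), compactness of KL sublevel sets and lower semicontinuity. It is left-continuous because each mixture in Lemma 10 belongs to $\mathcal M(R')$ for some $R'<R$.

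The channel revealing the cell has residual covariance $0\oplus\mathrm{Id}$. Thus $P_\infty^{(n)}\in\mathcal M(\log|\mathcal B_n|)$. Inequality (13), which used only finiteness of $G(\nu)$, now gives $\Delta(R)\to0$.

For strict decrease, suppose $\Delta(R')=\Delta(R)$ with $R'>R$. We show that $\nu=\nu_R$ equals $P_\infty$.

**A weak additional observation is affordable.** Fix $n$ and $0\ne f\in\mathcal H_n$. Choose $\delta\in(0,1)$ with $\delta\log|\mathcal B_n|\le R'-R$, and put $\lambda=\|f\|^2/\delta$. Multiplying $\mathcal N(m,C)$ by $\phi_\lambda(X(f)-y)$ and normalizing gives a Gaussian with covariance

$$C'[v]=C[v]-\frac{\langle v,Cf\rangle^2}{\lambda+C[f]}=\min_{t\in\mathbb R}\{C[v-tf]+\lambda t^2\}.$$

We claim that $C\in\mathcal C(R)$ implies $C'\in\mathcal C(R')$. Take $C_W\preceq C$ with $I(W;\theta)\le R$. Let $A$ be the residual covariance of the label $(W,\text{cell of }\theta)$, which is again a channel. Put $B=C_W-A$. Then $Af=0$ and $0\preceq B\preceq\mathrm{Id}$. Convexity of a square gives

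$$C[v-tf]+\lambda t^2\ge A[v]+B[v-tf]+\delta^{-1}B[tf]\ge A[v]+(1-\delta)B[v].$$

The right side is the residual covariance of the channel that reveals $W$ and, independently with probability $\delta$, also the cell. Its information is at most $R'$. This proves the claim.

**First variation.** Let $\chi=\cos(X(f)+\beta)$ with $\beta\in\mathbb R$. Then

$$1+t\chi=\int\phi_\lambda(X(f)-y)\{1+te^{\lambda/2}\cos(y+\beta)\}\,dy.$$

For $|t|\le e^{-\lambda/2}$, the expression in braces is nonnegative. By the claim, the probability law $\nu_t\propto(1+t\chi)\nu$ lies in $\mathcal M(R')$.

Put $\ell=\log(d\nu/dP_\infty)\in L^1(\nu)$. Since $\nu$ also minimizes over $\mathcal M(R')$,

$$0=\frac d{dt}\Big|_{t=0}D(\nu_t\|P_\infty)=\operatorname{Cov}_\nu(\chi,\ell).$$

This holds for every $n$, $f$ and $\beta$. All finite-dimensional Fourier transforms of the finite signed measure $(\ell-\mathbb E_\nu\ell)\nu$ therefore vanish. So $\ell$ is constant $\nu$-almost surely.

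A KL minimizer $\nu$ over a convex set satisfies $D(\mu\|P_\infty)\ge D(\mu\|\nu)+D(\nu\|P_\infty)$ for every $\mu$ in that set (Csiszár, 1975, Theorem 2.2). Taking $\mu=\gamma$ gives $P_\infty\ll\gamma\ll\nu$. Hence $d\nu/dP_\infty$ is constant $P_\infty$-almost surely, and $\nu=P_\infty$.

Each $0<\epsilon<\Delta_0$ thus has a unique preimage $R_\epsilon>0$. Apply the limit formula with $L_N=\lceil e^{RN}\rceil$, for $R$ on either side of $R_\epsilon$. Since the families increase with $L$, this gives the component count and completes Theorem 3. □

## C The square-root scale

### C.1 The limit in Theorem 1

The set $\{\Omega\le\tau\}$ is nonempty, closed and convex. Since $\Phi$ is continuous and strongly convex, its minimum there is attained.

**Lower bound.** Take a subsequence with bounded, convergent objectives and $X_N\Rightarrow\nu$. By Lemma 8, $\nu\in\mathcal M(0)$. By (10) and (11), the limiting objective is at least $\Phi(g)$, where $g$ is the mean of $\nu$.

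Use the notation of Lemma 8, and let $r_{ij}$ be the density of the cell average (12) of $q_{ij}$. It is a product density, and

$$g_{N,n}:=\sum_{k<|\mathcal B_n|}\mathbb E_{Q_N}[X_N(e_k)]\,e_k=\sum_{i,j}\frac{p_j}{\sqrt N}(r_{ij}-1).$$

Data processing and the chain rule give

$$\Omega_0(g_{N,n})\le\frac1{\sqrt N}\sum_jp_jD(Q_j\|U_N)\le\frac{D(Q_N\|U_N)+\log L_N}{\sqrt N}\longrightarrow\tau.$$

By (8), $g_{N,n}\to\Pi_ng$ as $N\to\infty$. Lower semicontinuity, first in $N$ and then in $n$, gives $\Omega(g)\le\tau$.

**Upper bound.** By scaling and continuity of $\Phi$, it suffices to attain $\Phi(g)$ for finite sums $g=\sum_kt_k(r_k-1)$ with $\sum_kt_kD(r_k)<\tau$. Independently for each neuron, choose density $r_k$ with probability $t_k/\sqrt N$, and the prior otherwise. Let $Y$ record these choices.

The marginal is $\bar Q_N=\{(1+g/\sqrt N)U\}^{\otimes N}$. Since $g$ is bounded, its prior KL tends to $\|g\|^2/2$. The outputs converge in law to $\Gamma+\langle g,z\rangle$ and have bounded fourth moments. Thus $G_N(\bar Q_N)\to\Phi(g)$. Moreover,

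$$\mathbb E\rho_Y(\Theta)^u\le\exp\Big\{\sqrt N\sum_kt_k(\mathbb E_Ur_k^{1+u}-1)\Big\}.$$

As $u\downarrow0$, we have $(\mathbb E_Ur_k^{1+u}-1)/u\to D(r_k)$. Lemma 9 with a small fixed $u$ proves the upper bound.

### C.2 The plateau begins at a finite coefficient

Because $g_*$ is a linear combination of the $z_{h_l}$, it suffices to bound $|\langle f,z_h\rangle|$ uniformly over the functions $f$ in (2). Fix such an $f$.

If $0\le\rho\le1$ is a product of nonnegative functions of single coordinates and $t=\mathbb E_U\rho>0$, then

$$\langle f,\rho\rangle\le tD(\rho/t)\le t\log(1/t)\le\min(\sqrt t,\,1-t).\tag{16}$$

Now let $\rho=\prod_{j=0}^d\rho_j$ with $0\le\rho_j\le1$, and put $p=\min_j\mathbb E_U\rho_j$. Order the coordinates so that $p=\mathbb E_U\rho_0$. Apply (16) to $\rho$ and to each term of

$$1-\rho=\sum_{j=0}^d(1-\rho_j)\prod_{i<j}\rho_i.$$

The first term has mean $1-p$, and the others have mean at most $p$. Since $f$ is centered, we obtain $|\langle f,\rho\rangle|\le(d+1)\sqrt p$.

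Next allow complex factors with $|\rho_j(x)|\le(1+|x|)^2$. Split $\mathbb R^{d+1}$ into unit cubes, and split each factor into the positive and negative parts of its real and imaginary parts. The preceding estimate gives

$$|\langle f,\rho\rangle|\le4^{d+1}(d+1)\sum_{v\in\mathbb Z^{d+1}}\Big\{\prod_j(2+|v_j|)^2\Big\}\min_j\Pr(v_j\le a<v_j+1)^{1/2}=:c_d.\tag{17}$$

The Gaussian tail makes $c_d$ finite.

The function $\tilde\varphi(t)=\varphi(t)/(1+t^2)$ and its weak derivative belong to $L^2(\mathbb R)$. By Plancherel and Cauchy–Schwarz, $\tilde\varphi(t)=\int\alpha(\xi)e^{\mathrm i\xi t}d\xi$ with $\alpha\in L^1$. Therefore

$$z_h=\int\alpha(\xi)\,a\{1+(b^Th)^2\}e^{\mathrm i\xi b^Th}\,d\xi.$$

Expanding the square writes the integrand as a combination of products covered by (17). Fubini's theorem gives $|\langle f,z_h\rangle|\le c_d(1+\|h\|_1^2)\|\alpha\|_1$. Hence $\tau_*<\infty$.

### C.3 Shape of the curve

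Truncating factors extends $\Omega(r-1)\le D(r)$ to factorized densities $r\in L^2(U)$. Let $r_\epsilon$ shift $a$ by $\epsilon m$. Then $(r_\epsilon-1)/\epsilon\to ma$ in $L^2$ and $D(r_\epsilon)/\epsilon\to0$. Thus $\Omega(ma)=0$.

Conversely, put $f_h=z_h-\langle a,z_h\rangle a$. Let a product density $r$ have outgoing and incoming divergences $D_a$ and $D_b$. As in Anonymous (2026, Eq. (5)), independence, Gaussian concentration and the entropy inequality give

$$|\langle f_h,r\rangle|\le\sqrt{2D_a}\cdot\operatorname{Lip}(\varphi)|h|\sqrt{2D_b}\le\operatorname{Lip}(\varphi)|h|\,D(r).$$

By (2), $\Omega(g)=0$ implies $\langle g,f_h\rangle=0$ for every $h$. Then $\Phi(g)\ge\Phi(\langle g,a\rangle a)$. Hence $J(0)=J_S$.

Convexity of $\Phi$ and $\Omega$ makes $J$ convex. Weak compactness of bounded sets and weak lower semicontinuity give continuity at zero. Uniqueness of $g_*$ shows that $J(\tau)=J_B$ exactly when $\tau\ge\tau_*$. A convex nonincreasing function with this property decreases strictly on $[0,\tau_*]$. Taking coefficients on either side of $\tau_\epsilon$ gives the component count and completes Theorem 1. □

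### C.4 Proof of Corollary 2

Write $(\theta^0,\dots,\theta^d)=(a,b)$ and $\bar V(v)=\mathbb EV(\Gamma+v)$. For ReLU,

$$z_h(-\theta)=-z_{-h}(\theta),\qquad z_h-z_{-h}=a\,b^Th.\tag{18}$$

The first identity makes the law of $\Gamma$ invariant under $\iota$. Thus $\bar V$ is convex and $\iota$-invariant.

Suppose $g=\sum_kt_k(r_k-1)$, and let $\mu_k$ be the mean of $\theta$ under $r_kU$. Set $M=\sum_kt_k\mu_k\mu_k^T$. Independence gives $M_{ij}=\langle g,\theta^i\theta^j\rangle$ for $i\ne j$. Also $\operatorname{tr}M\le2\sum_kt_kD(r_k)$. By taking limits, every $g$ with $\Omega(g)\le\tau$ has such a matrix $M\succeq0$ with $\operatorname{tr}M\le2\tau$.

Bessel's inequality gives $\|g\|^2\ge\sum_{i<j}M_{ij}^2$. For $v=\langle g,z\rangle$, identity (18) gives $(v+\iota v)/2=Hw(M)/2$. So $\bar V(v)\ge\bar V(Hw(M)/2)$, which proves the lower bound.

Conversely, put $g_M=\sum_{i<j}M_{ij}\theta^i\theta^j$. It is even in $\theta$, so both inequalities are equalities for $g_M$. For $M=vv^T$, let $r_\pm$ be the densities of $\bigotimes_j\mathcal N(\pm\epsilon v_j,1-\epsilon^2v_j^2)$. Each factor is $1\pm\epsilon v_j\theta^j+O(\epsilon^3)$ in $L^2$. Hence

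$$\frac{r_++r_--2}{2\epsilon^2}\to g_M,\qquad\frac{D(r_+)+D(r_-)}{2\epsilon^2}\to\frac{|v|^2}2.$$

Sublinearity gives $\Omega(g_M)\le\operatorname{tr}M/2$ for every $M\succeq0$. This proves the formula for $J$.

The plateau is reached exactly when a feasible $M$ has $w(M)=w_*$ and $M_{ij}=0$ for $1\le i<j$. Choose signs $\varsigma_j$ with $\varsigma_jw_{*j}=|w_{*j}|$. Testing $M\succeq0$ on $(1,-\varsigma)$ gives $\operatorname{tr}M\ge2\|w_*\|_1$. Equality holds for $M=\sum_j|w_{*j}|v_jv_j^T$, where $v_j$ has entry $1$ at position $0$, entry $\varsigma_j$ at position $j$, and zeros elsewhere. □

## D Regression and the finite-rate criterion

### D.1 Proof of Theorem 4

**The spectral formula.** Fix a channel with information at most $R$. Let $u_i$ be orthonormal eigenvectors of $T_W$ for the eigenvalues $\lambda_i>1$, and put $f_i=C_*^{-1/2}u_i$. Under $P_\infty$, the variables $X(f_i)$ are independent with variance one. They are also independent of $X-\sum_iX(f_i)C_*^{1/2}u_i$.

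Increase the variance of each $X(f_i)$ to $\lambda_i$, keeping its mean and this independent remainder fixed. The resulting Gaussian has covariance

$$C_*^{1/2}\max(T_W,\mathrm{Id})\,C_*^{1/2}\succeq C_W,$$

where the maximum is taken spectrally. It is therefore a location mixture of $\mathcal N(0,C_W)$ and belongs to $\mathcal M(R)$. Its KL to $P_\infty$ is the sum in (4).

Conversely, let $\nu_R=\int\mathcal N(m,C)\,d\mu$. By Lemma 7(2), $\int C\,d\mu\in\mathcal C(R)$. The law of total variance gives a channel with information at most $R$ such that $\operatorname{Var}_{\nu_R}X(f)\ge C_W[f]$ for all step functions $f$. By (8), this extends to $\mathcal H$.

For this channel, $X(f_i)$ has variance at least $\lambda_i$ under $\nu_R$. Apply data processing to $(X(f_i))_i$, superadditivity of KL against a product law, and the Gaussian maximum-entropy bound. This gives $D(\nu_R\|P_\infty)\ge\frac12\sum_i(\lambda_i-1-\log\lambda_i)$ and proves (4), including attainment.

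**The threshold.** By (4), $\Delta(R)=0$ exactly when some channel with information at most $R$ has $C_W\preceq C_*$. By (3), this condition reads

$$\big|(K+\Sigma)^{-1/2}\langle f,z\rangle\big|\le\|\mathbb E[f\mid W]\|_{L^2}\qquad(f\in\mathcal H).\tag{19}$$

Under (19), the map $\mathbb E[f\mid W]\mapsto(K+\Sigma)^{-1/2}\langle f,z\rangle$ is a well-defined linear contraction. Extend it to the closure of its domain. The Riesz theorem gives a centered vector $\zeta(W)$ with

$$\mathbb E\zeta\zeta^T\preceq I_s,\qquad\mathbb E[f\zeta]=(K+\Sigma)^{-1/2}\langle f,z\rangle\quad(f\in\mathcal H).$$

Then $\hat z=(K+\Sigma)^{1/2}\zeta$ satisfies $\mathbb E[\hat z\mid\theta]=z$ and $\operatorname{Cov}(\hat z-z)=\mathbb E\hat z\hat z^T-K\preceq\Sigma$.

Conversely, given such a $\hat z$, the vector $\zeta=(K+\Sigma)^{-1/2}\hat z$ has the two displayed properties. Cauchy–Schwarz gives (19). This proves (5); the construction below shows that its constraint set is nonempty.

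**The bounds.** For whole neurons, take $W=\hat z=z+\Sigma^{1/2}\xi$ with an independent standard Gaussian $\xi$. The maximum-entropy bound gives the first part of (6).

For scalar factors we use randomized telescoping, as in Rhee & Glynn (2015). Let $B_l(\theta)$ be the dyadic cube of side $2^{-l}$ containing $\theta$, and put $z_l=\mathbb E[z\mid B_l]$. Within a unit cube, $|z(\theta)-z(\theta')|\le c'(1+|\theta|)|\theta-\theta'|$. Hence $\mathbb E|z-z_l|^2\le c^24^{-l}$ for $l\ge0$.

Let $M\ge0$ be an independent integer with $\Pr(M\ge j)=2^{-j}$, and set

$$W=(M,B_{l+M}(\theta)),\qquad\hat z=z_l+\sum_{j=1}^M2^j(z_{l+j}-z_{l+j-1}).$$

Given $W$, the neuron has the prior law restricted to a cube, which factorizes. Orthogonality of martingale differences gives

$$\mathbb E|\hat z-z|^2=\sum_{j\ge1}(2^j-1)\,\mathbb E|z_{l+j}-z_{l+j-1}|^2\le4c^24^{-l}.$$

Averaging over $M$ gives $\mathbb E[\hat z\mid\theta]=z$. Since $\mathbb EM=1$, the information $I(W;\theta)$ is at most the finite entropy of $B_0(\theta)$ plus $(d+1)(l+1)\log2$. Take the least $l\ge0$ with $4c^24^{-l}\le\sigma^2$ to obtain the last bound in (6). The middle inequality follows from inclusion of the families. □

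### D.2 Proof of Proposition 5

Here $K=I_2/2$, and the two coordinates of $z$ have difference $ab$. Thus $\langle ab,z\rangle=(1/2,-1/2)$. By (3) and (19), every channel feasible in (5) satisfies

$$\mathbb E\operatorname{Var}(ab\mid W)\le C_*[ab]=\frac{2\sigma^2}{1+2\sigma^2}\le2\sigma^2.\tag{20}$$

**Whole neurons.** The variable $ab$ has finite differential entropy. Its conditional entropy given $W$ is at most $\frac12\log(4\pi e\sigma^2)$ by (20). Hence $R_*^B\ge\log(1/\sigma)-O(1)$.

For the upper bound, reveal the sign of $b$ and $Y=ab+\sqrt2\sigma\xi$. The estimate $\hat z=(Y\mathbf 1_{b>0},-Y\mathbf 1_{b<0})$ is unbiased, with error covariance $\sigma^2I_2$. The information is at most $\log2+\frac12\log(1+1/(2\sigma^2))$.

**Scalar factors.** The upper bound is (6). For the lower bound, take a feasible channel of finite information. Let $v_a,v_b$ be the conditional variances of $a,b$ given $W$, and let $s_a,s_b$ be their conditional second moments. Conditional independence and the maximum-entropy bound give

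$$I(W;\theta)\ge-\tfrac12\mathbb E\log(v_av_b),\qquad\operatorname{Var}(ab\mid W)\ge\max(s_av_b,\,s_bv_a).$$

Thus $v_av_b\le\operatorname{Var}(ab\mid W)^2/(s_as_b)$. By Jensen's inequality, both $\mathbb E\log s_a$ and $\mathbb E\log s_b$ are at least $\mathbb E\log a^2>-\infty$. A second use of Jensen's inequality, with (20), yields

$$I(W;\theta)\ge-\log(2\sigma^2)+\mathbb E\log a^2.\qquad\square$$

### D.3 Proof of Theorem 6

If (7) holds, then $P_\infty$ is a mixture of regression posteriors with noise covariance $\sigma^2I_s$. They share one covariance $C_*$, which belongs to $\mathcal C(R)$ for a finite $R$ by Appendix D.1. Hence $\Delta(R)=0$.

Conversely, suppose $P_\infty\in\mathcal M(R)$ with $R<\infty$. The case $K=0$ is immediate. Otherwise write $z=Bu$, where $u=(u_1,\dots,u_r)$ is orthonormal in $\mathcal H$ and $B$ is injective with the same range as $K$.

Every nonzero $f$ in the span of $u$ has the form $a\,w(b)$. Its level sets at nonzero values are $U$-null. If $C_W[f]=0$, then with positive probability $q_W$ is concentrated on such a level set, and $I(W;\theta)=\infty$. Therefore $C[f]>0$ for all $C\in\mathcal C(R)$.

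Since $\|C\|\le1$, the map $(C,f)\mapsto C[f]$ is jointly continuous. Compactness gives $\kappa\in(0,1/2]$ such that

$$C[t^Tu]\ge2\kappa|t|^2\qquad(t\in\mathbb R^r,\ C\in\mathcal C(R)).$$

For large $n$, it follows that $C[t^T\Pi_nu]\ge\kappa|t|^2$ uniformly. The law of $X(\Pi_nu)$ under $P_\infty$ thus has $\mathcal N(0,\kappa I_r)$ as a convolution factor. These laws converge to that of $X(u)$, so the complementary factors are tight. Hence $X(u)$ has law $\mathcal N(0,\kappa I_r)*\mu$ for some probability law $\mu$. Comparing continuous densities gives

$$e^{-V(Bt)}=Z\int\frac{\phi_{\kappa I_r}(t-m)}{\phi_{I_r}(t)}\,\mu(dm).$$

Each ratio is a positive multiple of a translate of $\phi_{\kappa I_r/(1-\kappa)}$. In the variable $x=Bt$, these are translates of one nondegenerate Gaussian kernel on $\operatorname{range}K$. Such a kernel is a positive mixture of sufficiently narrow isotropic ones. This proves (7).

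For probit labels, (7) holds with $\sigma=1$ and $\omega$ proportional to Lebesgue measure on the orthant selected by the labels.

For logistic labels $y_l\in\{-1,1\}$, take $0\ne v\in\operatorname{range}K$ and put $x=tv$. If (7) held, its right side would be a Gaussian function of $t$ times a Laplace transform that is finite on $\mathbb R$. It would therefore extend to an entire function. Its product with $\prod_l(1+e^{-y_lv_lt})$ would equal one on $\mathbb R$, and hence on $\mathbb C$. But this last factor vanishes at $t=\mathrm i\pi/v_l$ whenever $v_l\ne0$, a contradiction. □
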